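\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
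\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cn}[1]{\lVert #1\rVert_{\mathrm{coef}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Sandwiching Bounds for Low-Degree Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-degree multicalibration tests a predictor's residuals against polynomials of its predictions, on each of many subpopulations. The moment sandwiching theorem of Gopalan, Kim, Singhal and Zhao shows that such tests limit overconfidence: at degree $k$, the first $k$ moments of the predictor are dominated by those of the Bayes optimal predictor. Perfect calibration gives domination for every convex function. \emph{How much of this stronger conclusion already holds at degree $k$?}

We answer this question with upper and lower bounds for every degree $k$, number of labels $l$, and calibration error $\beta$ within the subpopulation. First, sandwiching extends from $k$ moments to about $k^2$ moments. For $d>k$, the worst-case excess in the $d$th moment is $\min\{1,k\beta+e^{-k}\}^{\Theta(k/d)}$, up to constant factors. Second, for convex functions that are $1$-Lipschitz in $\ell_r$, with $1\le r<\infty$, the worst-case excess is
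\[
\Theta_r\!\left(\frac{\min\{l,\kappa\}^{1/r}}{\kappa}\right),
\qquad \kappa=\min\left\{k,\ 1+\frac{\ln(1/\beta)}{\ln l}\right\}.
\]
The same expression is the optimal rate at which the low-degree hierarchy approaches full multicalibration by randomized predictors.
\end{abstract}

\section{Introduction}

A predictor can be correct on average over a group and still exaggerate the differences between its members. Such a predictor is overconfident, and a decision maker who trusts it may expect more utility than any decision rule can deliver. Multicalibration \cite{HKRR18} rules this out on every group in a class $\mC$. If $f$ is perfectly calibrated on a group and $f^*$ is the Bayes optimal predictor, Jensen's inequality gives
\begin{equation}\label{eq:cx}
\E[\phi(f(\x))]\le \E[\phi(f^*(\x))]\qquad\text{for every convex }\phi,
\end{equation}
with expectations taken within the group.

Full multicalibration is expensive, particularly with many labels. Gopalan, Kim, Singhal and Zhao \cite{GKSZ22} therefore introduced a hierarchy of relaxations, whose $k$th level tests the residual only against polynomials in $f(\x)$ of degree less than $k$. Their main technical theorem recovers part of \eqref{eq:cx}. If the calibration error within a group is $\beta$, then for every label $i$ and every $d\le k$,
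\begin{equation}\label{eq:old}
\E[f_i^*(\x)^d]+d\beta\ \ge\ \E[f_i(\x)^d]\ \ge\ \E[f_i(\x)^{d-1}]\E[f_i^*(\x)]-\beta .
\end{equation}

This bound stops at the $k$th moment, although higher moments are the ones most sensitive to near-certain predictions. It also does not cover the value of a decision problem with finitely many actions, which is a piecewise linear function of all $l$ coordinates. This leads to the question we study:
\begin{center}
\emph{For which convex functions, and with what error,\\ does degree-$k$ multicalibration prevent overconfidence?}
\end{center}

\section{Overview of Contributions}

We keep the hypothesis of \cite[Theorem 1]{GKSZ22}, strengthen its conclusion, and give examples that match the new bounds. There are three contributions.
\begin{enumerate}[(1)]
\item We extend moment sandwiching to every order $d>k$. At zero calibration error, the worst-case slack vanishes exactly when $d=o(k^2)$.
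\item We extend it to all Lipschitz convex functions, and determine the worst-case slack up to a constant factor, jointly in the degree, the number of labels and the calibration error.
\item We show that adding suitable noise to a low-degree multicalibrated predictor makes it approximately fully multicalibrated, at the best possible rate.
\end{enumerate}

\paragraph{Organization of manuscript.}
The rest of this section states the results and compares them with earlier work. Section~\ref{sec:defs} gives the definitions and characterizes the functions that are sandwiched with no slack. Section~\ref{sec:moments} treats moments. Sections~\ref{sec:convex} and~\ref{sec:limits} prove the upper and lower bounds for general convex functions.

Below, $\MC_k(\alpha)$ is the set of degree-$k$ multicalibrated predictors with error $\alpha\le1$. For a group $c\in\mC$ of measure $\mu_c>0$, we write $\E_c$ for expectation within $c$, and $\alpha_c=\min\{1,\alpha/\mu_c\}$.

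\subsection{Beyond the First $k$ Moments}

Even at $\alpha=0$, the only continuous functions for which \eqref{eq:cx} always holds exactly are the convex polynomials of degree at most $k$ (Proposition~\ref{prop:exact}). Some slack is thus unavoidable for $d>k$. Our first theorem shows that it stays small over a quadratically longer range.

\begin{result}[Informal]\label{res:moments}
Let $f\in\MC_k(\alpha)$, $c\in\mC$, $i\in[l]$ and $d>k$, and put $\eta=\min\{1,k\alpha_c+e^{-k}\}$. Each relation in the chain
\[
\E_c[(f_i^*)^d]\ \ge\ \E_c[f_i^d]\ =\ \E_c[f_i^{d-1}f_i^*]\ \ge\ \E_c[f_i^{d-1}]\E_c[f_i^*]
\]
holds up to an additive $O(\eta^{\Omega(k/d)})$. For all values of the parameters, the first inequality can fail by $\Omega(\eta^{O(k/d)})$.
\end{result}

At $\alpha=0$, degree $O(\sqrt{d\log(1/\eps)})$ therefore sandwiches the $d$th moment to within $\eps$, where \eqref{eq:old} needs degree $d$. For general $\alpha$, the worst-case slack beyond order $k$ tends to zero if and only if $d=o(k\ln(1/\eta))$.

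\subsection{Sandwiching for All Convex Functions}

For a calibration error $\beta\in[0,1]$, define the \emph{effective degree} and the rate function by
\begin{equation}\label{eq:kappa}
\kappa(\beta)=\min\left\{k,\ 1+\frac{\ln(1/\beta)}{\ln l}\right\},
\qquad R_r(l,\kappa)=\frac{\min\{l,\kappa\}^{1/r}}{\kappa},
\end{equation}
with $\kappa(0)=k$.

\begin{result}[Informal]\label{res:convex}
Fix $1\le r<\infty$. Let $f\in\MC_k(\alpha)$ and $c\in\mC$. Every convex $\phi$ that is $1$-Lipschitz in $\ell_r$ satisfies
\[
\E_c[\phi(f^*)]+O_r\big(R_r(l,\kappa(\alpha_c))\big)\ \ge\ \E_c[\phi(f)]\ \ge\ \phi(\E_c[f^*])-2\alpha_c .
\]
For all values of the parameters, the slack on the left is optimal up to a factor depending only on $r$.
\end{result}

For example, consider a decision problem in which action $a$ has utility vector $u_a\in[0,1]^l$. Its value $\phi(p)=\max_a\ip{u_a}{p}$ is convex and $1$-Lipschitz in $\ell_1$. Here $\E_c[\phi(f)]$ is the utility that $f$ promises, and $\E_c[\phi(f^*)]$ is the most that any rule attains. At $\alpha=0$, degree $O(l/\eps)$ keeps the promise from exceeding the optimum by more than $\eps$, for all decision problems at once. For $r>1$ the degree need not grow with $l$. For instance, the slack for $r=2$ and $\alpha=0$ is $\Theta(\min\{\sqrt l/k,\,1/\sqrt k\})$.

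The logarithmic dependence on $\alpha$ comes from the requirement in \cite{GKSZ22} that test polynomials have small coefficients. If all bounded polynomials of degree less than $k$ are tested, the optimal slack becomes $\Theta_r(R_r(l,k)+\alpha_c)$ (Corollary~\ref{cor:bounded}).

\subsection{How Fast the Hierarchy Converges}

It is shown in \cite{GKSZ22} that full multicalibration implies each level of the hierarchy. We derive the upper bound in Theorem~\ref{res:convex} from a quantitative converse.

\begin{result}[Informal]\label{res:full}
There is a randomized post-processing, depending only on $l$, $k$ and $\alpha$, that moves every $f\in\MC_k(\alpha)$ by $O(\min\{1,l/\kappa(\alpha)\})$ in expected $\ell_1$ distance and makes it multicalibrated against all bounded weight functions, with error of the same order. For some $f$, no randomized predictor improves on both bounds by more than a constant factor.
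\end{result}

The main step is that adding independent noise of size $1/s$ to every coordinate turns any bounded test into a polynomial of degree $O(s)$, up to error $e^{-\Omega(s)}$. Neither the degree nor the error depends on $l$.

\subsection{Discussion and Related Works}

The closest earlier result is \eqref{eq:old}, which was itself inspired by bounds for importance weights \cite{GRSW22}. We know of no earlier sandwiching bound for degree-$k$ multicalibration beyond order $k$, and of no earlier lower bound on the slack. Much subsequent work concerns the cost of learning multicalibrated predictors \cite{DLLT23,CLNR26,NoR26,Oko26}. Our bounds describe what the constraints imply, however the predictor was learned, and make no claim about sample complexity.

Inequality \eqref{eq:cx} belongs to the classical comparison of experiments and forecasters \cite{Bla53,DF83}; see \cite{FQT25} for decision-theoretic comparisons of miscalibrated predictors. Distance to calibration was introduced in \cite{BGHN23}. For binary labels, noise is used to strengthen smooth calibration guarantees in \cite{BN24,HWY25,GSTT26}. Gopalan, Hu and Rothblum \cite{GHR24} apply Jackson's theorem to multi-class weight functions of a one-dimensional projection. They also use exponentially large packings of the simplex to prove lower bounds for auditing. We use a packing in a different way, to build distributions with matching moments.

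Several of our tools have known sources. That $x^d$ is close to a polynomial of degree about $\sqrt d$ is due to Newman and Rivlin \cite{NR76}, and we follow the random-walk proof in \cite{SV14}. We refine it with a weighted error estimate, and use sparse polynomials to control the calibration error. For fixed $l$, the rate $1/k+1/\log(1/\beta)$ parallels the Jackson-type bounds for approximate moment matching \cite{KV17}. The rate $l/k$ parallels Jackson's theorem on the sphere \cite{NS64}, whose kernel offers another route to our upper bound when $r=1$ and $\alpha=0$. Our Lemma~\ref{lem:fourier} is a classical rendering, in the spirit of the polynomial method \cite{BBCMW01}, of the Fourier idea behind quantum gradient estimation \cite{Jor05} and multidimensional amplitude estimation \cite{vA21}. We combine it with Bernstein's sampling operator.

Two gaps remain. The constants in the exponents of Theorem~\ref{res:moments} do not match, and the upper bound in Theorem~\ref{res:convex} does not cover $r=\infty$.

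\section{Defining Calibrated Pairs}\label{sec:defs}

\paragraph{Notation.}
Let $l\ge2$ and $k\ge1$, and let $\Delta_l\subset\R^l$ be the probability simplex. The data $(\x,\y)$ follow a distribution $\mD$ on $\X\times\{e_1,\dots,e_l\}$. A predictor is a map $f:\X\to\Delta_l$, and $f^*(x)=\E[\y\mid\x=x]$. A group is a function $c:\X\to[0,1]$ with $\mu_c=\E[c(\x)]>0$. The distribution $\mD_c$ has density $c/\mu_c$ with respect to $\mD$.

For a polynomial $q$, let $\cn{q}$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. For a polynomial map $w=(w_1,\dots,w_l)$, put $\cn{w}=\max_i\cn{w_i}$. We write $K$ for an absolute positive constant and $K_r$ for one depending only on $r$. Their values may change from line to line.

Following \cite{GKSZ22}, let $\mW_k$ consist of the polynomial maps $w$ of degree less than $k$ with $\cn{w}\le1$ and $w(\Delta_l)\subseteq[0,1]^l$. Then $f\in\MC_k(\alpha)$ means that
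\[
\big|\E[c(\x)\ip{w(f(\x))}{\y-f(\x)}]\big|\le\alpha\qquad\text{for all }c\in\mC,\ w\in\mW_k .
\]
Within one group, this is a condition on the joint law of $f$ and $f^*$.

\begin{definition}
For $\beta\in[0,1]$, a pair $(\p,\p^*)$ of $\Delta_l$-valued random variables is \emph{$(k,\beta)$-calibrated} if $|\E\ip{w(\p)}{\p^*-\p}|\le\beta$ for all $w\in\mW_k$.
\end{definition}

Every pair is $(k,1)$-calibrated. So if $f\in\MC_k(\alpha)$, then $(f(\x),f^*(\x))$ is $(k,\alpha_c)$-calibrated under $\mD_c$. Conversely, every $(k,\beta)$-calibrated pair arises from a predictor in $\MC_k(\beta)$: take $\X=\Delta_l\times\Delta_l$ and $\mC=\{1\}$, and let $f,f^*$ be the two projections. It therefore suffices to prove both upper and lower bounds for pairs.

\begin{lemma}\label{lem:test}
If $(\p,\p^*)$ is $(k,\beta)$-calibrated and $w$ is any polynomial map of degree less than $k$, then $|\E\ip{w(\p)}{\p^*-\p}|\le2\beta\cn{w}$.
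\end{lemma}
\begin{proof}
Scale so that $\cn{w}=1$, and write $w=w^+-w^-$ by separating the positive and negative coefficients. Monomials take values in $[0,1]$ on $\Delta_l$, so $w^+,w^-\in\mW_k$.
\end{proof}

We first identify the functions that need no slack.

\begin{proposition}\label{prop:exact}
A continuous $\phi:\Delta_l\to\R$ satisfies $\E\phi(\p)\le\E\phi(\p^*)$ for all $(k,0)$-calibrated pairs if and only if it is convex and agrees on $\Delta_l$ with a polynomial of degree at most $k$.
\end{proposition}
\begin{proof}
For such a polynomial, average $\phi(\p^*)\ge\phi(\p)+\ip{\nabla\phi(\p)}{\p^*-\p}$ and apply Lemma~\ref{lem:test}.

Conversely, pairs in which $\p$ is the constant $\E\p^*$ show that $\phi$ is convex. Let $H=\{u:\sum_iu_i=0\}$. Let $U$ be the set of relative interior points at which $\phi$ is differentiable along $H$, with gradient $\nabla\phi\in H$. Take $z_1,\dots,z_N\in U$, and suppose $u_1,\dots,u_N\in H$ satisfy $\sum_j\ip{w(z_j)}{u_j}=0$ for all $H$-valued polynomial maps $w$ of degree less than $k$. By projection onto $H$, the same holds for $\R^l$-valued maps. For small $|t|$, the pair $(z_j,z_j+tu_j)$ with $j$ uniform is then $(k,0)$-calibrated. Hence $t=0$ is a local minimum of $\sum_j\phi(z_j+tu_j)$, and $\sum_j\ip{\nabla\phi(z_j)}{u_j}=0$.

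By linear duality, $\nabla\phi$ agrees on each finite subset of $U$ with a polynomial map of degree less than $k$. These maps form a finite-dimensional space, so one of them works on all of $U$. A convex function is locally Lipschitz and almost everywhere differentiable in the relative interior. Its weak gradient is therefore this polynomial map, so $\phi$ is a polynomial of degree at most $k$.
\end{proof}

\section{Moment Sandwiching up to Order $k^2$}\label{sec:moments}

\begin{theorem}[Formal restatement of Theorem~\ref{res:moments}]\label{thm:moments}
Let $d>k$ be an integer, let $\beta\in[0,1]$, and put $\eta=\min\{1,k\beta+e^{-k}\}$. Every $(k,\beta)$-calibrated pair and every label $i$ satisfy
\begin{align}
\E[\p_i^d]-\E[(\p_i^*)^d]&\le K\eta^{k/(400d)},\label{eq:a}\\
\big|\E[\p_i^d]-\E[\p_i^{d-1}\p_i^*]\big|&\le K\eta^{k/(400d)},\label{eq:b}\\
\E[\p_i^{d-1}]\E[\p_i^*]-\E[\p_i^d]&\le\beta.\label{eq:c}
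\end{align}
Conversely, for every $l\ge2$ some $(k,\beta)$-calibrated pair has $\E[\p_1^d]-\E[(\p_1^*)^d]\ge \eta^{Kk/d}/K$.
\end{theorem}

Throughout this section, $L=\ln(1/\eta)\in[0,k]$, and $\bS_N$ is a sum of $N$ independent uniform signs.

\subsection{Approximate Tangent Lines}

We replace the slope $dx^{d-1}$ of the tangent to $x^d$ by a nonnegative polynomial of low degree. Uniform approximation of $x^{d-1}$ would lose a factor $d$. The weighted estimate in the next lemma avoids that loss.

\begin{lemma}\label{lem:cheb}
For integers $N,j\ge1$, put $\delta=\exp(-j^2/(8N))$. There is a polynomial $g$ of degree at most $j$ with $\cn{g}\le3^j$ such that $\zeta(u)=g(u)-u^N$ satisfies
\[
|\zeta(u)|\le2\delta\qquad\text{and}\qquad N(1-u)\zeta(u)^2\le K\delta^2\qquad\text{for all }u\in[0,1].
\]
\end{lemma}
\begin{proof}
Write $u=\cos\theta$ with $\theta\in[0,\pi/2]$, and let $T_h$ be the Chebyshev polynomials. Then $u^N=\E\cos(\bS_N\theta)=\E T_{|\bS_N|}(u)$. Set
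\[
g=\E\big[T_{|\bS_N|}\cdot 1\{|\bS_N|\le j\}\big].
\]
The recurrence $T_{h+1}=2uT_h-T_{h-1}$ gives $\cn{T_h}\le3^h$. Hoeffding's inequality gives $|\zeta|\le\Pr[|\bS_N|>j]\le2\delta$.

For the weighted bound we may assume $\theta>0$. We may also assume $N\ge2$, since otherwise $\zeta=0$. Let $h$ be the least integer greater than $j$ with the parity of $N$. Then
\[
\zeta(u)=-2\sum_{t\ge0}\Pr[\bS_N=h+2t]\cos((h+2t)\theta).
\]
The probabilities are nonincreasing in $t$. Summing a geometric series shows that the partial sums of the cosines have absolute value at most $1/\sin\theta$. Abel summation gives $|\zeta(u)|\le2\Pr[\bS_N=h]/\sin\theta$.

Split the walk into two parts, each of length at least $N/3$. If $\bS_N=h$, one part has sum at least $j/2$, an event of probability at most $\delta$. Given that part, the other must have a prescribed sum, an event of probability at most $K/\sqrt N$. Thus $\Pr[\bS_N=h]\le K\delta/\sqrt N$. The claim follows because $\sin^2\theta=1-u^2\ge1-u$.
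\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:moments}]
Inequality \eqref{eq:c} holds for the same reason as in \cite{GKSZ22}: we have $\E[\p_i^d]\ge\E[\p_i^{d-1}]\E[\p_i]$ and $|\E[\p_i^*-\p_i]|\le\beta$.

If $Lk/d<10$, then \eqref{eq:a} and \eqref{eq:b} are trivial. Assume $L\ge10d/k>10$, and set
\[
j=\lfloor L/5\rfloor\ge L/10,\qquad m=\lfloor k/(5j)\rfloor\ge k/(10j).
\]
Write $d-1=b+2mN$ with integers $b,N$ and $m-1\le b\le3m-2$. Since $d-1\ge k\ge5m$, we have $N\ge1$, and hence $d\le5mN$. Also $N\le d/(2m)\le5jd/k$. The parameter in Lemma~\ref{lem:cheb} therefore satisfies
\[
\delta\le\exp(-jk/(40d))\le\eta^{k/(400d)} .
\]

Define $q(x)=d\,x^b\,g(x^m)^2$. This polynomial is nonnegative on $[0,1]$ and has degree at most $3m-2+2mj<5mj\le k$. Using $d/k\le L/10$ and $k\beta\le e^{-L}$,
\begin{equation}\label{eq:qnorm}
\beta\cn{q}\le\beta d\,9^j\le(L/10)\,e^{-L}\,9^{L/5}\le e^{-L/2}=\eta^{1/2}.
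\end{equation}

For $x\in[0,1]$, put $u=x^m$ and
\[
D(x)=q(x)-dx^{d-1}=d\,x^b\big(\zeta(u)^2+2u^N\zeta(u)\big).
\]
Then $|D(x)|\le8d\delta$. Since $m(1-x)x^{m-1}\le1-u$ and $b\ge m-1$, we have $d(1-x)x^b\le5N(1-u)$. Lemma~\ref{lem:cheb} and the inequality $N(1-u)u^N\le1$ now give $(1-x)|D(x)|\le K\delta$.

We claim that
\begin{equation}\label{eq:tangent}
x^d+q(x)(y-x)\le y^d+K\delta\qquad\text{for all }x,y\in[0,1].
\end{equation}
If $D(x)\ge0$, convexity bounds the left side by $y^d+D(x)(y-x)\le y^d+(1-x)D(x)$. If $D(x)<0$, then $q(x)=\lambda dx^{d-1}$ for some $\lambda\in[0,1)$, because $q\ge0$. The left side then equals
\[
\lambda\big(x^d+dx^{d-1}(y-x)\big)+(1-\lambda)x^d\le y^d+x|D(x)|/d\le y^d+8\delta .
\]
This proves \eqref{eq:tangent}.

Apply Lemma~\ref{lem:test} to $w(z)=q(z_i)e_i$. By \eqref{eq:qnorm}, $|\E[q(\p_i)(\p_i^*-\p_i)]|\le2\eta^{1/2}$. Averaging \eqref{eq:tangent} at $(x,y)=(\p_i,\p_i^*)$ proves \eqref{eq:a}. Finally, $x^{d-1}=(q(x)-D(x))/d$ gives $|\E[\p_i^{d-1}(\p_i^*-\p_i)]|\le2\eta^{1/2}+8\delta$, which proves \eqref{eq:b}.
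\end{proof}

\subsection{A Matching Example}

We use two standard facts. A binomial random variable is at least the floor of its mean with probability at least $1/2$. The reverse Chernoff bound states that $\Pr[\bS_M\ge t]\ge\exp(-Kt^2/M)/K$ for $M\ge1$ and $0\le t\le M$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:moments}]
Let $j$ be the least positive integer such that $j=k$ or $e^{4-j}\le k\beta$. If $j>1$, both $k\beta$ and $e^{-k}$ are less than $e^{5-j}$. So in all cases $j\le L+6$. Put
\[
n=d-1,\qquad \rho=\frac{j}{40k},\qquad b=1-\frac1{2d},\qquad I=[b(1-2\rho),\,b].
\]
Let $\gamma\in(0,1/2]$ be the uniform distance on $I$ from $x^n$ to the polynomials of degree less than $j$. By the Hahn--Banach and Riesz theorems, some signed measure $\psi$ on $I$ of total variation $1$ annihilates these polynomials and has $\int x^n\,d\psi=\gamma$.

Draw $\bt$ from $|\psi|$, and let $\ba\in\{\pm1\}$ be the value of $d\psi/d|\psi|$ at $\bt$. Set $\bt^*=\bt-\ba\gamma/d$. This lies in $[0,1]$, since $I\subseteq[0.7,1-1/(2d)]$. Define
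\[
\p=(\bt,1-\bt,0,\dots,0),\qquad \p^*=(\bt^*,1-\bt^*,0,\dots,0).
\]
The second derivative of $x^d$ is at most $d^2$ on $[0,1]$, so Taylor's theorem gives
\begin{equation}\label{eq:gamma}
\E[\bt^d-(\bt^*)^d]\ge\gamma\E[\ba\bt^n]-\gamma^2/2=\gamma^2/2 .
\end{equation}

\emph{Calibration.} For $w\in\mW_k$,
\[
\E\ip{w(\p)}{\p^*-\p}=-\frac{\gamma}{d}\int(w_1-w_2)(x,1-x,0,\dots,0)\,d\psi(x).
\]
This vanishes if $j=k$. Otherwise $e^{4-j}\le k\beta$. Substitute $\tau=1-x$, and note that $k\tau\le1/2+j/20$ on $I$. In a monomial $(1-\tau)^a\tau^{a'}$ with $a+a'<k$, the coefficient of $\tau^h$ has absolute value at most $\binom{a+a'}{h}\le k^h/h!$. So on $I$ the monomial differs from a polynomial of degree less than $j$ by at most
\[
\sum_{h\ge j}\frac{(k\tau)^h}{h!}\le e^{-2j}\exp(e^2k\tau)\le e^{4-j}.
\]
The calibration error is thus at most $(\gamma/d)\cdot2e^{4-j}\le\beta$.

\emph{Size of $\gamma$.} Substitute $x=b(1-\rho+\rho\cos\theta)$. Then $x^n=b^n\chi(\theta)$, where
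\[
\chi(\theta)=\sum_h\Pr[\bS=h]\,e^{\ii h\theta}
\]
and $\bS$ is a sum of $n$ independent steps, each equal to $+1$ or $-1$ with probability $\rho/2$ apiece and to $0$ otherwise. Since $b^n\ge1/2$, the function $\chi$ is uniformly within $2\gamma$ of a trigonometric polynomial of degree less than $j$. Taking the $j$th Fourier coefficient gives $\Pr[\bS=j]\le2\gamma$.

Next let $V$ be the de la Vall\'ee Poussin operator, with Fourier multipliers $2(1-|h|/(2j))_+-(1-|h|/j)_+$. It is twice one Fej\'er operator minus another, so its norm on continuous functions is at most $3$. Its multipliers lie in $[0,1]$, equal $1$ for $|h|\le j$, and vanish for $|h|\ge2j$. Therefore
\[
\Pr[|\bS|\ge2j]\le\chi(0)-(V\chi)(0)\le8\gamma .
\]

If $n\le160k$, then $j/40\le n\rho\le4j$, and
\[
\Pr[\bS=j]\ge\binom nj(\rho/2)^j(1-\rho)^n\ge80^{-j}e^{-8j}\ge\exp(-Kjk/n).
\]
If $n>160k$, then with probability at least $1/2$ the number of nonzero steps is at least $\lfloor n\rho\rfloor\ge n\rho/2\ge2j$. The reverse Chernoff bound gives $\Pr[\bS\ge2j]\ge\exp(-Kj^2/(n\rho))/K$, and $j^2/(n\rho)=40jk/n$.

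In both cases $\gamma\ge\exp(-Kjk/n)/K$. Since $j\le L+6$, $n\ge d/2$ and $k<d$, this gives $\gamma\ge\eta^{Kk/d}/K$. Equation~\eqref{eq:gamma} completes the proof.
\end{proof}

\section{Convex Sandwiching from Low-Degree Multicalibration}\label{sec:convex}

Fix $1\le r<\infty$ and $\beta\in[0,1]$, and write $\kappa=\kappa(\beta)$ as in \eqref{eq:kappa}.

\begin{theorem}[Formal restatement of Theorem~\ref{res:convex}]\label{thm:convex}
For every $(k,\beta)$-calibrated pair and every convex $\phi:\Delta_l\to\R$ that is $1$-Lipschitz in $\ell_r$,
\[
\E\phi(\p^*)+K_rR_r(l,\kappa)\ \ge\ \E\phi(\p)\ \ge\ \phi(\E\p^*)-2\beta .
\]
Conversely, some such pair and function satisfy $\E\phi(\p)-\E\phi(\p^*)\ge R_r(l,\kappa)/K$.
\end{theorem}

We prove the two inequalities here and the converse in Section~\ref{sec:limits}.

\subsection{Noise as a Low-Degree Operation}

Fix a smooth function $a:\R\to\R$, supported in $[-1,1]$, with $\int a^2=1$. We use the unitary Fourier transform, with kernel $e^{-\ii\ip{\theta}{z}}$. By Plancherel's theorem, $|\widehat a|^2$ is a probability density. All its moments are finite, since $\widehat a$ is a Schwartz function. Let $\bxi\in\R^l$ have independent coordinates with this density. For a tuple $I=(i_1,\dots,i_j)$ of labels, write $p_I=p_{i_1}\cdots p_{i_j}$.

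\begin{lemma}\label{lem:fourier}
For every integer $s\ge1$ and measurable $u:\R^l\to[-1,1]$, there is a real polynomial $q$ of degree less than $16s$ with $\cn{q}\le l^{19s}$ and
\[
\big|q(p)-\E u(p+\bxi/s)\big|\le3e^{-8s}\qquad\text{for all }p\in\Delta_l .
\]
\end{lemma}
\begin{proof}
Put $A(\theta)=\prod_{i=1}^la(\theta_i)$. Let $\Phi_p$ and $\Psi_p$ be the Fourier transforms of
\[
A(\theta)e^{\ii s\ip{\theta}{p}}\qquad\text{and}\qquad A(\theta)\sum_{j<8s}\frac{(\ii s\ip{\theta}{p})^j}{j!},
\]
respectively. Since $\Phi_p(z)=\widehat A(z-sp)$, the function $|\Phi_p|^2$ is the density of $sp+\bxi$.

On the support of $A$ we have $|\ip{\theta}{p}|\le\norm{\theta}_\infty\norm{p}_1\le1$. The Taylor remainder is therefore at most $s^{8s}/(8s)!\le(e/8)^{8s}\le e^{-8s}$. Plancherel's theorem gives $\norm{\Psi_p-\Phi_p}_{L^2}\le e^{-8s}$. By Cauchy--Schwarz,
\[
\int\big||\Psi_p|^2-|\Phi_p|^2\big|\le\norm{\Psi_p-\Phi_p}_{L^2}\big(\norm{\Psi_p}_{L^2}+\norm{\Phi_p}_{L^2}\big)\le3e^{-8s}.
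\]
Thus $q(p)=\int u(z/s)|\Psi_p(z)|^2\,dz$ has the stated approximation error.

Expand $\Psi_p=\sum_{j<8s}\sum_{I\in[l]^j}p_I\Psi_I$, where $\Psi_I$ is the transform of $A(\theta)(\ii s)^j\theta_I/j!$. Then $\norm{\Psi_I}_{L^2}\le s^j/j!$, and
\[
q(p)=\sum_{I,I'}p_Ip_{I'}\,\mathrm{Re}\int u(z/s)\Psi_I(z)\overline{\Psi_{I'}(z)}\,dz .
\]
This is a real polynomial of degree less than $16s$. By Cauchy--Schwarz and $e^2\le l^3$,
\[
\cn{q}\le\Big(\sum_{j<8s}l^js^j/j!\Big)^2\le l^{16s}e^{2s}\le l^{19s}.\qedhere
\]
\end{proof}

When $l>s$, perturbing every coordinate moves the prediction too far. We therefore use sampling to select at most $s$ coordinates.

\begin{definition}
The randomized map $N_s$ acts on $p\in\Delta_l$ as follows. Draw $s$ independent labels from $p$, and independently draw $\bxi$. Set $\z_i'=p_i+\bxi_i/s$ if label $i$ was drawn, and $\z_i'=0$ otherwise. Output a point of $\Delta_l$ nearest to $\z'$ in $\ell_r$, breaking ties lexicographically.
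\end{definition}

\begin{lemma}\label{lem:channel}
Let $(\p,\p^*)$ be $(k,\beta)$-calibrated, let $17s\le k$, and let $\z=N_s(\p)$, using fresh randomness. Then
\[
\E\norm{\z-\p}_r\le K_rR_r(l,s)\qquad\text{and}\qquad\E\norm{\E[\p^*-\p\mid\z]}_1\le2\beta l^{20s}+6e^{-8s}.
\]
\end{lemma}
\begin{proof}
Fix $\p=p$. At most $\min\{l,s\}$ distinct labels are drawn, so
\[
\E\norm{\z'-p}_r^r\le\min\{l,s\}\,\frac{\E|\bxi_1|^r}{s^r}+\sum_ip_i^re^{-sp_i}.
\]
For $t\ge0$ and $b\in\{r-1,r\}$ we have $t^be^{-st}\le(r/s)^b$. The last sum is thus at most both $l(r/s)^r$ and $(r/s)^{r-1}$, and hence at most $r^r\min\{l,s\}/s^r$. Also $\norm{\z-p}_r\le2\norm{\z'-p}_r$. Jensen's inequality gives the first claim.

Let $u(\z)\in[-1,1]^l$ be the coordinatewise sign of $\E[\p^*-\p\mid\z]$. Conditioning on the tuple of drawn labels gives
\[
\E u_i(N_s(p))=\sum_{I\in[l]^s}p_I\,\E u_{i,I}(p+\bxi/s)
\]
for measurable functions $u_{i,I}:\R^l\to[-1,1]$ that do not depend on $p$. Replace each expectation on the right by its polynomial from Lemma~\ref{lem:fourier}. This gives a polynomial $w_i$ of degree less than $17s$ with $\cn{w_i}\le l^{20s}$. Since $\sum_Ip_I=1$, it is within $3e^{-8s}$ of $\E u_i(N_s(p))$ on $\Delta_l$.

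Given $\p$, the variables $\z$ and $\p^*$ are independent. Using $\norm{\p^*-\p}_1\le2$, we obtain
\begin{equation}\label{eq:reduce}
\E\norm{\E[\p^*-\p\mid\z]}_1=\E\ip{u(\z)}{\p^*-\p}\le\E\ip{w(\p)}{\p^*-\p}+6e^{-8s}.
\end{equation}
Lemma~\ref{lem:test} finishes the proof.
\end{proof}

\subsection{From Noise to Sandwiching}

\begin{proposition}\label{prop:close}
There is a randomized map $N:\Delta_l\to\Delta_l$, depending only on $l,k,\beta,r$, such that for every $(k,\beta)$-calibrated pair, $\z=N(\p)$ satisfies
\[
\E\norm{\z-\p}_r+\E\norm{\E[\p^*\mid\z]-\z}_r\le K_rR_r(l,\kappa).
\]
\end{proposition}
\begin{proof}
If $\kappa<81$, take the identity. The left side is then at most $2$, while $R_r(l,\kappa)\ge1/81$.

Otherwise take $N=N_s$ with $s=\lfloor(\kappa-1)/40\rfloor\ge\kappa/81$. Then $17s\le k$ and $\beta\le l^{1-\kappa}\le l^{-40s}$, so
\[
2\beta l^{20s}+6e^{-8s}\le8e^{-8s}\le1/s\le R_r(l,s)\le81R_r(l,\kappa).
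\]
By the triangle inequality, Jensen's inequality and $\norm{\cdot}_r\le\norm{\cdot}_1$,
\[
\E\norm{\E[\p^*\mid\z]-\z}_r\le\E\norm{\E[\p^*-\p\mid\z]}_1+\E\norm{\p-\z}_r .
\]
Now apply Lemma~\ref{lem:channel}.
\end{proof}

\begin{proof}[Proof of the two inequalities in Theorem~\ref{thm:convex}]
Let $\z$ be any $\Delta_l$-valued random variable jointly distributed with the pair. Jensen's inequality gives $\E\phi(\p^*)\ge\E\phi(\E[\p^*\mid\z])$. Since $\phi$ is $1$-Lipschitz,
\begin{equation}\label{eq:jensen}
\E\phi(\p)-\E\phi(\p^*)\le\E\norm{\z-\p}_r+\E\norm{\E[\p^*\mid\z]-\z}_r .
\end{equation}
Proposition~\ref{prop:close} gives the first inequality. For the second, $\E\phi(\p)\ge\phi(\E\p)$, and Lemma~\ref{lem:test} applied to constant sign vectors gives $\norm{\E\p-\E\p^*}_1\le2\beta$.
\end{proof}

\section{The Limits of Convex Sandwiching}\label{sec:limits}

The example for Theorem~\ref{thm:convex} has three ingredients. We first find two distributions in dimension $n$ that agree on polynomials of degree $\Omega(n)$, but that a convex function separates. We then shrink them towards the origin, where a small correction hides them from polynomials of higher degree. Finally, we spread the construction over all $l$ labels, which makes the remaining monomials small.

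\subsection{Two Moment-Matching Lemmas}

\begin{lemma}\label{lem:code}
Let $n\ge1$ and $m=\max\{1,\lfloor n/50\rfloor\}$. There are distributions $\sigma_+,\sigma_-$ on $[-1,1]^n$ that agree on all polynomials of degree at most $m$, and a convex, positively homogeneous $h:\R^n\to\R$, such that
\[
|h(x)-h(x')|\le\norm{x-x'}_1/n\qquad\text{and}\qquad\E_{\sigma_+}h-\E_{\sigma_-}h\ge1/2 .
\]
If $n\ge50$, both distributions are supported on $\{\pm1\}^n$.
\end{lemma}
\begin{proof}
If $n<50$, let $\sigma_+$ be uniform on $\pm(1,\dots,1)$, let $\sigma_-$ be the point mass at $0$, and let $h(x)=|\sum_ix_i|/n$.

Let $n\ge50$. By Hoeffding's inequality, each $v\in\{\pm1\}^n$ has inner product greater than $n/2$ with at most an $e^{-n/8}$ fraction of the cube. A greedy choice gives $V\subseteq\{\pm1\}^n$ with $|V|\ge e^{n/8}$ and $\ip{v}{v'}\le n/2$ for distinct $v,v'\in V$.

The polynomials of degree at most $m$ on the cube form a space of dimension at most $(en/m)^m\le(50e)^{n/50}<e^{n/8}$. So some nonzero signed measure on $V$ annihilates them. Its total mass is zero, and we let $\sigma_\pm$ be its normalized positive and negative parts. Take
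\[
h(x)=\max_{v\in\mathrm{supp}\,\sigma_+}\ip{v}{x}/n .
\]
This equals $1$ on the support of $\sigma_+$, and is at most $1/2$ on the disjoint support of $\sigma_-$.
\end{proof}

\begin{lemma}\label{lem:radial}
Let $1\le m\le J$ be integers and $\eps=m/(8eJ)$. There is a signed measure $\nu$ on $[-1,1]$ with total variation $\norm{\nu}\le1/8$ and $\int t^j\,d\nu=\eps^j$ for $m\le j<J$. If $m=J$, we take $\nu=0$.
\end{lemma}
\begin{proof}
Let $q$ lie in the span of $t^m,\dots,t^{J-1}$, with $|q|\le1$ on $[-1,1]$. Bernstein's growth inequality states that $|q(z)|\le|z+\sqrt{z^2-1}|^{\deg q}$ for complex $z$, with the root chosen so that the modulus is at least $1$. Hence
\[
|q(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^J\le e^{J|z|}.
\]
The maximum principle for $q(z)/z^m$ on the disc $|z|\le m/J$ gives $|q(\eps)|\le(e\eps J/m)^m\le1/8$. So evaluation at $\eps$ has norm at most $1/8$ on this subspace of $C[-1,1]$. The Hahn--Banach and Riesz theorems provide $\nu$.
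\end{proof}

\subsection{An Overconfident Calibrated Pair}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:convex}]
Set
\[
J=\lceil4\kappa\rceil,\qquad n=\min\{\lfloor l/2\rfloor,\,50J\},\qquad m=\max\{1,\lfloor n/50\rfloor\},\qquad Q=\lfloor l/(2n)\rfloor .
\]
Then $n/100\le m\le J$. Take $\sigma_\pm$ and $h$ from Lemma~\ref{lem:code}, and $\eps$ and $\nu$ from Lemma~\ref{lem:radial}.

\emph{A pair in $\R^n$.} With probability $1/(1+\norm{\nu})$, set $(\bt,\ba)=(\eps,1)$; call this the main branch. Otherwise draw $\bt$ from $|\nu|/\norm{\nu}$ and let $\ba=-(d\nu/d|\nu|)(\bt)$. By Lemma~\ref{lem:radial},
\begin{equation}\label{eq:radial}
\E[\ba\bt^j]=0\qquad\text{for }m\le j<J .
\end{equation}
Independently draw a uniform sign $\bb$, and then $\bv\sim\sigma_{\bb}$. Define
\[
\z=\bt\bv\in[-1,1]^n,\qquad \z^*=(\bt-\eps\ba\bb)\bv\in[-2,2]^n .
\]
For a monomial $M$ of degree $j<J$,
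\begin{equation}\label{eq:zero}
\E[M(\z)(\z^*-\z)]=-\eps\,\E[\ba\bt^j]\,\E[\bb\,M(\bv)\,\bv]=0 .
\end{equation}
Indeed, the last factor vanishes for $j<m$ by Lemma~\ref{lem:code}, and \eqref{eq:radial} covers the other values of $j$.

On the main branch, positive homogeneity gives $h(\z)-h(\z^*)=\eps\bb\,h(\bv)$, which has mean at least $\eps/4$. On the other branch, the Lipschitz bound gives $h(\z)-h(\z^*)\ge-\eps$. Therefore
\begin{equation}\label{eq:gap}
\E[h(\z)-h(\z^*)]\ge\frac{\eps/4-\eps\norm{\nu}}{1+\norm{\nu}}\ge\frac\eps9 .
\end{equation}

\emph{Embedding in the simplex.} Define the affine map $P:[-2,2]^n\to\Delta_{2n}$ by
\[
P(x)_j=\frac{1+x_j/2}{2n},\qquad P(x)_{n+j}=\frac{1-x_j/2}{2n}\qquad(j\in[n]).
\]
Fix $2n$ disjoint blocks of $Q$ labels in $[l]$. Choose a uniformly random label from each block, independently across blocks and independently of the variables above. Let $\p$ and $\p^*$ put masses $P(\z)_j$ and $P(\z^*)_j$, respectively, on the label chosen from block $j$. Every coordinate of $\p$ is at most $3/(4n)$.

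\emph{Calibration.} For a monomial $M$ in $l$ variables and a label $i$, write $\Lambda(M,i)=\E[M(\p)(\p_i^*-\p_i)]$. Given the chosen labels, $\p$ is affine in $\z$ and $\p^*-\p$ is linear in $\z^*-\z$. So \eqref{eq:zero} gives $\Lambda(M,i)=0$ whenever $\deg M<J$. We claim that every monomial satisfies
\begin{equation}\label{eq:small}
|\Lambda(M,i)|\le l^{-J/4}\le l^{-\kappa}.
\end{equation}

Suppose first that $n<50J$. Then $n=\lfloor l/2\rfloor$, and $3/(4n)\le l^{-1/4}$. (Check $l=2,3$ directly, and use $3/(4n)\le2/l$ for $l\ge4$.) A monomial of degree at least $J$ is therefore at most $l^{-J/4}$ at $\p$, which gives \eqref{eq:small}.

Suppose next that $n=50J$. Then $m=J$ and $\nu=0$, so $\z=\eps\bv$ and $\z^*-\z=-\eps\bb\bv$, with $\bv\in\{\pm1\}^n$. If $M$ involves fewer than $J$ distinct labels, then, given the chosen labels, $M(\p)$ depends on fewer than $m$ coordinates of $\bv$. It thus agrees on the cube with a polynomial of degree less than $m$, and $\Lambda(M,i)=0$ by Lemma~\ref{lem:code}. Otherwise fix $J$ distinct labels occurring in $M$. We have $M(\p)=0$ unless all of them are chosen, which happens with probability at most $Q^{-J}$. Since $Q\ge l/(4n)$ and $l\ge400$,
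\[
|\Lambda(M,i)|\le\E M(\p)\le\Big(\frac3{4nQ}\Big)^J\le(3/l)^J\le l^{-J/4}.
\]
This proves \eqref{eq:small}.

If $\kappa=k$, then $J>k$ and the pair is $(k,0)$-calibrated. If $\kappa<k$, sum \eqref{eq:small} over the monomials and the $l$ coordinates of $w\in\mW_k$. The error is at most $l^{1-\kappa}=\beta$. In either case the pair is $(k,\beta)$-calibrated.

\emph{The convex function.} For $u\in\R^{2n}$, define $X(u)\in\R^n$ by $X(u)_j=2n(u_j-u_{n+j})$, so that $X(P(x))=x$. The function $h\circ X$ is convex and $2$-Lipschitz in $\ell_1$. Hence
\[
H(u)=h(X(u))+2\sum_{j=1}^{2n}u_j
\]
is convex, nondecreasing in each coordinate, and $4$-Lipschitz in $\ell_1$. It is therefore $4(2n)^{1-1/r}$-Lipschitz in $\ell_r$.

For $p\in\Delta_l$, let $B(p)_j$ be the largest coordinate of $p$ in block $j$. Each coordinate of $B$ is convex, and $\norm{B(p)-B(p')}_r\le\norm{p-p'}_r$. Since $H$ is convex and nondecreasing,
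\[
\phi=\frac{H\circ B}{4(2n)^{1-1/r}}
\]
is convex and $1$-Lipschitz in $\ell_r$. We have $B(\p)=P(\z)$ and $B(\p^*)=P(\z^*)$, and both vectors sum to $1$. By \eqref{eq:gap} and $m\ge n/100$,
\[
\E\phi(\p)-\E\phi(\p^*)\ge\frac{\eps}{36(2n)^{1-1/r}}\ge\frac{n^{1/r}}{KJ}.
\]
Finally, $J\le5\kappa$ and $n\ge\min\{l,\kappa\}/3$, so this is at least $R_r(l,\kappa)/K$.
\end{proof}

\subsection{Consequences for the Hierarchy}

A randomized predictor produces $\bg\in\Delta_l$ from $\x$ and independent randomness. Define
\[
\mathrm{err}_{\mC}(\bg)=\sup_{c\in\mC}\ \sup_{w}\ \big|\E[c(\x)\ip{w(\bg)}{\y-\bg}]\big|,
\]
where $w$ ranges over all measurable maps $\Delta_l\to[0,1]^l$. This bounds the full multicalibration error of \cite{GKSZ22} at every discretization.

\begin{theorem}[Formal restatement of Theorem~\ref{res:full}]
Let $\alpha\in[0,1]$ and $R=\min\{1,l/\kappa(\alpha)\}$. There is a randomized map $N$, depending only on $l,k,\alpha$, such that for every $\mD$, every $\mC$ and every $f\in\MC_k(\alpha)$, the predictor $\bg=N(f(\x))$ satisfies
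\[
\E\norm{\bg-f(\x)}_1+\mathrm{err}_{\mC}(\bg)\le KR .
\]
Conversely, for $\mC=\{1\}$ there are $\mD$ and $f\in\MC_k(\alpha)$ for which the left side is at least $R/K$ for every randomized predictor $\bg$.
\end{theorem}
\begin{proof}
Use the map from Proposition~\ref{prop:close} with $r=1$ and $\beta=\sqrt\alpha$. Since $\kappa(\sqrt\alpha)\ge\kappa(\alpha)/2$, the bound there is at most $KR$. Applying it to the constant pairs $(p,p)$ gives $\E\norm{N(p)-p}_1\le KR$ for every $p$.

If $\mu_c\ge\sqrt\alpha$, then $(f(\x),f^*(\x))$ is $(k,\sqrt\alpha)$-calibrated under $\mD_c$. The error on $c$ is then at most $\mu_c\E_c\norm{\E_c[\y\mid\bg]-\bg}_1\le KR$. If $\mu_c<\sqrt\alpha$, the error on $c$ is at most $\sqrt\alpha\le2^{(1-\kappa(\alpha))/2}\le KR$.

For the converse, take the example from Theorem~\ref{thm:convex} with $r=1$ and $\beta=\alpha$. Testing the indicators of the positive and of the negative coordinates of $\E[\y\mid\bg]-\bg$ gives $\E\norm{\E[\y\mid\bg]-\bg}_1\le2\,\mathrm{err}_{\{1\}}(\bg)$. Now apply \eqref{eq:jensen} with $\z=\bg$, noting that $\E[\y\mid\bg]=\E[f^*(\x)\mid\bg]$.
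\end{proof}

Our last statement isolates the effect of the coefficient bound in the definition of $\mW_k$.

\begin{corollary}\label{cor:bounded}
Drop the requirement $\cn{w}\le1$ from the definition of $\mW_k$. Then the supremum of $\E\phi(\p)-\E\phi(\p^*)$, over $(k,\beta)$-calibrated pairs and convex functions that are $1$-Lipschitz in $\ell_r$, is $\Theta_r(R_r(l,k)+\beta)$.
\end{corollary}
\begin{proof}
The upper bound is trivial for $k<17$. Otherwise take $s=\lfloor k/17\rfloor$. The map $w$ in \eqref{eq:reduce} takes values in $[-2,2]^l$ on $\Delta_l$, so the map with coordinates $(w_i+2)/4$ is now an admissible test. The coordinates of $\p^*-\p$ sum to zero, so the right side of \eqref{eq:reduce} is at most $4\beta+6e^{-8s}$. Conclude as in Proposition~\ref{prop:close} and \eqref{eq:jensen}.

For the lower bound, the example from Theorem~\ref{thm:convex} with $\beta=0$ passes every polynomial test of degree less than $k$ exactly, and has excess at least $R_r(l,k)/K$. The constant pair $\p=e_1$, $\p^*=(1-\beta)e_1+\beta e_2$ has error at most $\beta$ on every $[0,1]^l$-valued test, and has excess $\beta$ for $\phi(p)=p_1$.
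\end{proof}

\end{document}
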